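# Polynomial worst-case lower bounds for equivariant quantum circuits with fixed generic angles

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant quantum circuit (EQC) of Skolik et al. builds Traveling Salesperson tours using two angles per layer, so one trained model can be run on any number of cities. We show that generic models of this kind produce polynomially suboptimal tours in the worst case. Fix a depth $p$ and angles with all $\gamma_l\neq0$ and all $\beta_l\notin\mathbb Z$. For every large $n$ we construct $n$ cities in the unit square on which the approximation ratio is $\Omega(n^{1-1/p})$ if $p\ge2$, and $\Omega(n/\log n)$ if $p=1$. For comparison, every tour has ratio at most $n/2$, and the nearest-neighbor heuristic, which the EQC resembles in experiments, has ratio $O(\log n)$. If also $\sin4\gamma_1\ne0$, the ratio remains polynomial on metric instances normalized to diameter one. The proofs for $p\geq 2$ use two large-$n$ limits of the circuit, in which collective spin dynamics reverse the sign of the Q-values.

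## I. Introduction

Symmetry-preserving ansatzes allow quantum learning models to have very few parameters. A prominent example is the equivariant quantum circuit (EQC) of Skolik, Cattelan, Yarkoni, Bäck and Dunjko [1]. It encodes a weighted graph in a circuit similar to that of the quantum approximate optimization algorithm (QAOA) [2], and solves the Traveling Salesperson Problem (TSP) by selecting one city at a time.

The expressivity theorem of [1] states that, for an instance with rationally independent distances, some depth-one parameters produce the optimal tour. Those parameters depend on the instance. What a single parameter setting can achieve on all instances is left open there, as is any analysis of the tours beyond depth one.

Later work suggests an optimistic answer. Parameters transfer well between small instance sizes [3], good depth-one parameters stay in a small region for up to 350 cities [4], and in experiments at depths one to three the EQC behaves like the nearest-neighbor heuristic [5]. That heuristic has worst-case ratio $\Theta(\log n)$ [6, 7]. One might therefore expect a logarithmic guarantee for a trained EQC, and perhaps a constant one at greater depth.

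In this work, we show that neither guarantee holds. We consider any fixed depth and any fixed angles with $\gamma_l\ne0$ and $\beta_l\notin\mathbb Z$, and prove three results.

1. At depth $p\ge2$, the ratio is $\Omega(n^{1-1/p})$ on an open set of instances in the unit square, from every start city.
2. If in addition $\sin4\gamma_1\neq0$, the ratio at depth $p\ge 2$ is $\Omega(n^{1/(2p+1)})$ on an explicit metric instance of diameter one. This instance does not depend on the angles, and the nearest-neighbor heuristic solves it optimally.
3. At depth one, the ratio is $\Omega(n/\log n)$ on equally spaced points on a line. If $\gamma$ may depend on $n$, a logarithmic guarantee in the unit square returns at $|\gamma|\approx n^{-1/2}$, and this threshold is sharp up to a logarithmic factor.

These are asymptotic worst-case statements. They do not depend on how the angles were trained, and they use no complexity-theoretic assumption.

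## II. Results

### A. Equivariant quantum circuit and node selection

An instance consists of a set $\mathcal V$ of $n$ cities with metric distances $\varepsilon_{ij}$, and each city has one qubit. A *state* of the algorithm consists of the set $S$ of visited cities and the current city $u\in S$. The available cities are $\mathcal V_a=\mathcal V\setminus S$. With $\psi=|+\rangle^{\otimes n}$, the depth-$p$ circuit of [1] prepares

$$
\Psi=U_N(\beta_p)U_G(\gamma_p)\cdots U_N(\beta_1)U_G(\gamma_1)\,\psi,
$$

where

$$
U_G(\gamma)=\exp\Big(-i\gamma\sum_{i<j}\varepsilon_{ij}Z_iZ_j\Big),\qquad U_N(\beta)=\prod_{v\in\mathcal V_a}e^{-i\pi\beta X_v/2}.
\tag{1}
$$

We write $\theta_l=\pi\beta_l$.

**Definition 1 (Node selection).** The next city is an available $v$ that maximizes

$$
Q(u,v)=\varepsilon_{uv}\,C(u,v),\qquad C(u,v)=\langle\Psi|Z_uZ_v|\Psi\rangle .
$$

When no city is available, the tour returns to its start. The approximation ratio is the length of this tour divided by the optimal length $\mathrm{OPT}$.

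Our bounds hold for every way of breaking ties. Each edge has length at most $\mathrm{OPT}/2$, so no ratio exceeds $n/2$.

**Definition 2 (Non-degenerate parameters).** The parameters $(\boldsymbol\beta,\boldsymbol\gamma)\in\mathbb R^{2p}$ are *non-degenerate* if $\gamma_l\ne0$ and $\beta_l\notin\mathbb Z$ for all $l$.

This excludes only circuits in which one of the $2p$ unitaries is, up to a phase, the identity or an exact bit flip of the available qubits. Unless stated otherwise, implied constants depend on $p$ and on the parameters.

### B. Lower bound at depth two and beyond

**Theorem 1 (Planar lower bound).** Fix $p\ge2$ and non-degenerate parameters. For every sufficiently large $n$, there is a non-empty open set of $n$-city instances in the unit square on which $\mathrm{OPT}=O(n^{-1+1/p})$, while the EQC tour has length $\Omega(1)$ from every start city. In particular, the approximation ratio is $\Omega(n^{1-1/p})$.

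The proof is in the supplementary discussion, and we describe the mechanism here. A city very close to $u$ has a Q-value near zero. It therefore loses to any distant city whose correlation with $u$ is positive. Training can make the correlations negative on typical inputs, so we need an instance that forces them to be positive.

We place almost all cities at the corners of a tiny triangle, and $\Theta(n^{1-1/p})$ cities at a fourth, more distant site. Each layer amplifies the quantum fluctuations of the total spin. The scales are chosen so that the spins at the fourth site first rotate by an angle of order one in layer $p-1$. In layer $p$ they exert a bounded, non-Gaussian field on the triangle. This field multiplies the correlations by a Bessel factor $J_0(b)$, and we choose its sign by moving the fourth site.

The hard instances include ones with rationally independent distances. Indeed, a non-trivial integer combination of distances is analytic on the connected space of configurations of distinct points. It is not identically zero, because it fails to be differentiable where a pair with non-zero coefficient collides. It therefore vanishes only on a null set. Thus the per-instance expressivity theorem of [1] cannot be made uniform over instances by any non-degenerate parameters, even approximately and at greater depth.

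The theorem also limits how the angles can be adapted to the instance size.

**Corollary 1 (Rescaled angles).** Fix $p\geq 2$ and non-degenerate $(\boldsymbol\beta,\boldsymbol\gamma)$. There is a constant $\lambda_0$ such that, for all large $n$ and all $\lambda\ge\lambda_0n^{-1+1/p}$, the parameters $(\boldsymbol\beta,\lambda\boldsymbol\gamma)$ have ratio $\Omega(n^{1-1/p})$ on some $n$-city instance in the unit square.

*Proof.* Divide the distances in Theorem 1 by $\lambda$. The correlations are unchanged, and so is the tour. The new diameter is $O(n^{-1+1/p}/\lambda)$, which is at most one if $\lambda_0$ is large enough. ∎

### C. Lower bound for normalized weights

The instances in Theorem 1 have small diameter, so one could hope to repair the model by normalizing its input. The following instances show that this is not enough for general metrics.

**Definition 3 (Depot instance).** For $1\le K\le n$, the instance $I(n,K)$ has a start city $s$ at distance $1$ from all other cities. The other cities are divided into at most $\lceil\sqrt n\rceil$ groups of at most $\lceil\sqrt n\rceil$ cities each. Distances are $1/n$ within a group and $K/n$ between groups.

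This is an ultrametric of diameter one. The nearest-neighbor heuristic finishes each group before leaving it, which is optimal.

**Theorem 2 (Normalized lower bound).** Fix $p\ge2$ and non-degenerate parameters with $\sin4\gamma_1\ne0$. Let $K=K(n)\to\infty$ with $K^p=o(\sqrt n)$. For large $n$, the instance $I(n,K)$ has $\mathrm{OPT}\le4$, while the EQC tour from $s$ has length $\Omega(K)$.

For example, $K=n^{1/(2p+1)}$ gives one family of instances that defeats all such parameters at all depths from $2$ to $p$.

On this instance the available qubits move together as a classical kicked top, and $C(u,v)$ is proportional to the response of the top to a change in its external field. The coupling of the top falls from $K$ to $0$ as cities are visited, and the response changes sign rapidly along the way. The agent therefore switches groups in a constant fraction of its steps. The proof is in the supplementary discussion.

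### D. Threshold at depth one

At depth one, the correlations have the closed form [1, 8]

$$
C(u,v)=\sin\theta\,\sin(2\gamma\varepsilon_{uv})\prod_{k\ne u,v}\cos(2\gamma\varepsilon_{vk}).
\tag{2}
$$

This also follows from Lemma 1 below. The factor $2$ results from (1), and is absorbed into $\gamma$ in the formula given in [1].

**Theorem 3 (Depth-one threshold).** Let $p=1$, $\gamma\neq0$, $\beta\notin\mathbb Z$ and $n\ge4$.

(a) On $n$ equally spaced cities spanning a segment of length $\ell=\min\{1,1/(2|\gamma|)\}$, the ratio from every start city is $\Omega(\min\{\gamma^2,1\}\,n/\log n)$. The implied constant is absolute.

(b) If $\gamma\sin\theta<0$ and $|\gamma|\le1/(4\sqrt n)$, the ratio is at most $(\lceil\log_2n\rceil+1)/\sqrt2$ on every $n$-city instance in the unit square.

*Proof.* (a) Number the cities along the segment and let $\Delta=\ell/(n-1)$. Put $f(r)=-\ln\cos(2\gamma r)$ and $\Phi_v=\sum_kf(\varepsilon_{vk})$. By (2),

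$$
Q(u,v)=\sin\theta\cdot\varepsilon_{uv}\tan(2\gamma\varepsilon_{uv})\cdot e^{-\Phi_v}.
$$

Since $2|\gamma|\ell\le1$, all Q-values have the same sign, and the middle factor varies by a factor of at most $2n^2$. We have $\Phi_i=\Phi_{n+1-i}$. Using $f'(r)\ge4\gamma^2r$, we get for $i\le n/4$ that

$$
\Phi_i-\Phi_{i+1}=f((n-i)\Delta)-f(i\Delta)\ge f(3\ell/4)-f(\ell/2)\ge\gamma^2\ell^2/2 .
$$

Let $q$ be the least integer greater than $2\ln(2n^2)/(\gamma\ell)^2$, and let $N=\lfloor n/(4q)\rfloor$. For $1\le j\le N$, set $v_j=jq$ if $j$ is odd and $v_j=n+1-jq$ if $j$ is even. If $j<j'$ and both cities are available, then $|Q(u,v_j)|<|Q(u,v_{j'})|$, whatever $u$ is.

Hence the $v_j$ other than the start city are visited in monotone order of $j$. Consecutive ones are at least $\ell/2$ apart, so the tour has length at least $(N-3)\ell/2$. Since $\mathrm{OPT}=2\ell$, the ratio is at least $\max\{1,(N-3)/4\}\ge n/(32q)$. Finally, $(\gamma\ell)^2=\min\{\gamma^2,1/4\}$.

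(b) All the angles $2|\gamma|\varepsilon_{ij}$ are at most $1/\sqrt{2n}$. By (2), $Q(u,v)$ equals $-2|\gamma\sin\theta|\varepsilon_{uv}^2$ times a factor in $[1/2,1]$. The selected city is therefore at most $\sqrt2$ times as far as the nearest available one.

Lemma 1 of [6] states that if $\min\{l_i,l_j\}\le\varepsilon_{ij}$ for all $i\ne j$, and $l_i\le\mathrm{OPT}/2$ for all $i$, then $\sum_il_i\le\frac12(\lceil\log_2n\rceil+1)\mathrm{OPT}$. Apply it with $l_i$ equal to the length of the tour edge leaving $i$, divided by $\sqrt2$. ∎

Part (a) also survives normalization when $\gamma$ is fixed and $\cos2\gamma\ne0$. Shorten the segment to a constant length $\ell\le1/2$ such that $\cos(2\gamma r)/\cos2\gamma\in[1/2,2]$ for $r\in[1-\ell,1]$. Add a start city on the same line, at distance $1$ from the far end of the segment. After the first step, the same argument applies with $8n^2$ in place of $2n^2$, and $\mathrm{OPT}=2$.

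## III. Discussion

No EQC with fixed non-degenerate parameters has a constant, or even polylogarithmic, approximation ratio on the unit square. In particular, the Christofides bound of $3/2$ [9], which serves as a reference line in [1], cannot become a guarantee for such a model at any depth. The resemblance to the nearest-neighbor heuristic reported in [5] does not extend to the worst case.

Teo, Lee and Lau conjecture that the best depth-one angle on random instances decreases with $n$ [4]. Theorem 3 is a quantitative worst-case counterpart: a logarithmic ratio requires $|\gamma|=O(\log n/\sqrt n)$, and is attained at $|\gamma|=\Theta(1/\sqrt n)$. By Corollary 1, a rescaled depth-$p$ model must shrink its angles at least as fast as $n^{-1+1/p}$ to avoid our instances.

Our results have several limits. The size at which Theorems 1 and 2 take effect depends on the parameters and may be large, and we make no claim about uniformly random cities. We do not treat degenerate parameters, depth growing with $n$, or arbitrary size-dependent parameters at $p\ge2$. The exponent in Theorem 1 tends to the largest possible value as $p$ grows, but we do not know the true exponent for any fixed $p\ge2$. Whether Theorem 2 holds in the plane is also open.

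## IV. Methods

### A. Related work

The closest earlier works are [1, 3–5]. In [4], the depth-one formula is analyzed and the nearest-neighbor rule is identified as its small-angle limit. The study [5] tests handcrafted instances of 10 to 14 cities numerically. The transfer bound of [3] controls the loss between instance sizes under smoothness assumptions. The universality theorem of [10] concerns a broader class of circuits on graphs of bounded size. We know of no earlier polynomial lower bound on the approximation ratio of the EQC.

Our tools build on familiar physical ideas. Classical limits and Gaussian fluctuations of collective spins go back at least to Hepp and Lieb [11], and the quantum kicked top is studied in [12]. Mean-field, kicked-top and spin-boson descriptions of the QAOA appear in [13–15]. A Bessel factor produced by a sinusoidal field is well known from dressed atoms [16]. What is specific to this work is a regime in which the amplification per layer diverges, and the use of the instance geometry to control the sign of individual correlations over many steps of an episode.

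### B. Equations of motion

Let $W_l$ be the product of the first $l$ layers, and write $O^{(l)}=W_l^\dagger OW_l$. For a visited city $k$, we have $Z_k^{(l)}=Z_k$. From here on, $\langle\cdot\rangle$ denotes expectation in $\psi$.

**Lemma 1 (Equations of motion).** For an available city $v$, let

$$
\phi=\phi_v^{(l)}=2\gamma_l\sum_{k\ne v}\varepsilon_{vk}Z_k^{(l-1)},
$$

and abbreviate $X_v^{(l-1)},Y_v^{(l-1)},Z_v^{(l-1)}$ by $X,Y,Z$. These three operators commute with $\phi$, and

$$
\begin{aligned}
X_v^{(l)}&=X\cos\phi-Y\sin\phi,\\
Y_v^{(l)}&=\cos\theta_l\,(Y\cos\phi+X\sin\phi)-\sin\theta_l\,Z,\\
Z_v^{(l)}&=\sin\theta_l\,(Y\cos\phi+X\sin\phi)+\cos\theta_l\,Z.
\end{aligned}
\tag{3}
$$

*Proof.* The unitary $U_G(\gamma_l)$ rotates qubit $v$ about the $z$-axis by the angle $2\gamma_l\sum_{k\neq v}\varepsilon_{vk}Z_k$, which is an operator on the other qubits. Then $U_N(\beta_l)$ rotates it about the $x$-axis by $\theta_l$. Conjugating by $W_{l-1}$ gives (3). ∎

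### C. Limits of collective operators

For each $n$, let $\xi=(\xi_0,\dots,\xi_3)$ be commuting self-adjoint operators, each of whose moments in $\psi$ is bounded uniformly in $n$. Let $\mathcal F$ be the set of smooth functions $\mathbb R^4\to\mathbb C$ that have polynomial growth, together with all their derivatives.

A sequence of operators $O=O_n$ is *tame* if $\|Of(\xi)\psi\|$ is bounded for every $f\in\mathcal F$. For $g\in\mathcal F$, we write $O\rightsquigarrow g$ if

$$
\|(O-g(\xi))f(\xi)\psi\|\to0\qquad\text{for every }f\in\mathcal F .
$$

The following lemma adapts the standard argument for strong resolvent convergence.

**Lemma 2 (Rules for limits).**

(a) The relation $\rightsquigarrow$ is linear and implies tameness. If $O$ is tame and $c_n\to0$, then $c_nO\rightsquigarrow0$.

(b) If $O\rightsquigarrow g$, $O'\rightsquigarrow g'$ and $\sup_n\|O'\|<\infty$, then $O'O\rightsquigarrow g'g$.

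(c) Suppose $O$ is self-adjoint and $O\rightsquigarrow g$ with $g$ real. If $F$ is smooth and bounded with bounded derivatives, then $F(O)\rightsquigarrow F\circ g$.

*Proof.* Part (a) is immediate. For (b), replace $Of(\xi)\psi$ by $(gf)(\xi)\psi$ at a cost of $o(1)$, and use $gf\in\mathcal F$.

For (c), note that $(g\pm i)^{-1}\in\mathcal F$ and

$$
(O\pm i)^{-1}-(g(\xi)\pm i)^{-1}=(O\pm i)^{-1}\,(g(\xi)-O)\,(g(\xi)\pm i)^{-1}.
$$

Thus $(O\pm i)^{-1}\rightsquigarrow(g\pm i)^{-1}$. By (b) and the Stone–Weierstrass theorem, $\|(F_0(O)-F_0(g(\xi)))f(\xi)\psi\|\to0$ for every continuous $F_0$ vanishing at infinity. Take $F_0(x)=F(x)/(x+i)$. Then

$$
F(O)f(\xi)\psi=F_0(O)\,(g(\xi)+i)f(\xi)\psi+o(1)=F(g(\xi))f(\xi)\psi+o(1).\qquad∎
$$

## Supplementary discussion

### 1. Proof of the planar lower bound

*Proof of Theorem 1.* We first allow cities to coincide, and separate them in the last step.

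**Step 1: the instance.** Let $A,\rho,t>0$ be constants, to be chosen in Step 5. Set

$$
m=n/3,\quad K=(t\sqrt m)^{1/p},\quad m_0=\Big\lfloor\frac{m}{(\rho K)^2}\Big\rfloor,\quad\delta=\frac Km,\quad D=\frac A{m_0}.
$$

Sites $1,2,3$, called corners, form an equilateral triangle of side $\delta$. Site $0$ is at distance $D$ from its center and holds $m_0=\Theta(n^{1-1/p})$ cities. The other cities are split as evenly as possible among the corners, so corner $P$ holds $m_P=(1+o(1))m$ cities.

Since $D/\delta=\Theta(K)\to\infty$, we have

$$
\mathrm{OPT}\le2D+O(\delta)=O(n^{-1+1/p}),
$$

and the instance fits in the interior of the unit square. The distances $d_{PR}$ between sites satisfy

$$
M^{(n)}_{PR}:=\frac{d_{PR}\sqrt{m_Pm_R}}K\ \longrightarrow\ M_{PR}=
\begin{cases}
0&P=R,\\
1&P,R\text{ are distinct corners},\\
A\rho&\text{exactly one of }P,R\text{ is }0.
\end{cases}
$$

Put $r_{P,l}=K^l/\sqrt{m_P}$. For a corner $P$, we have $r_{P,l}\to0$ when $l\le p-1$, and $r_{P,p}\to t$. For site $0$, we have $r_{0,l}\to0$ when $l\le p-2$, and $r_{0,p-1}\to\rho t$.

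**Step 2: collective operators.** Consider states, along any subsequence of $n$, in which the available fraction $\mu_P^{(n)}$ of each site converges to some $\mu_P>0$. Define

$$
\xi_P=m_P^{-1/2}\sum_{k\text{ at }P}Z_k,\qquad\eta_P=m_P^{-1/2}\sum_{k\text{ at }P,\ k\in S}Z_k .
$$

In $\psi$, the $Z_k$ are independent uniform signs. Hence every moment of $\xi_P$ and $\eta_P$ is bounded, both operators are tame, and $\xi$ converges in law to a standard Gaussian vector. We use Lemma 2 with this $\xi$.

Let $X_P^{(l)},Y_P^{(l)},Z_P^{(l)}$ be the averages of the corresponding operators over the available cities at $P$. All these cities have the same angle operator

$$
\phi_P^{(l)}=2\gamma_l\sum_Rd_{PR}\big(\mu_R^{(n)}m_RZ_R^{(l-1)}+\sqrt{m_R}\,\eta_R\big).
\tag{4}
$$

The averages therefore satisfy (3). A hat on an operator with indices $P,l$ denotes division by $r_{P,l}$. In this notation, (4) becomes

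$$
\hat\phi_P^{(l)}=2\gamma_l\sum_RM_{PR}^{(n)}\big(\mu_R^{(n)}\hat Z_R^{(l-1)}+K^{1-l}\eta_R\big).
\tag{5}
$$

We need three facts about layer zero: $X_P^{(0)}\rightsquigarrow1$, and $\hat Z_P^{(0)}$ and $\hat Y_P^{(0)}$ are tame.

For a city $w$ at $P$, the operator $X_w$ fixes $\psi$, and conjugation by it shifts $\xi_P$ by $-2Z_w/\sqrt{m_P}$. The mean value theorem and the moment bounds give

$$
\|(X_w-1)f(\xi)\psi\|=O(m_P^{-1/2})
$$

for each $f\in\mathcal F$, uniformly in $w$. This proves the first fact. The second follows from $\hat Z_P^{(0)}=(\xi_P-\eta_P)/\mu_P^{(n)}$. For the third, the identity $Y_w=-iZ_wX_w$ gives $\hat Y_P^{(0)}f(\xi)\psi=-i\hat Z_P^{(0)}f(\xi)\psi+O(1)$.

**Step 3: propagation through the layers.** Let $\mu=\operatorname{diag}(\mu_P)$, and define

$$
a_l=2\gamma_l\prod_{j<l}(2\gamma_j\sin\theta_j),\qquad g^{(l)}(\xi)=(M\mu)^{l-1}M\xi .
$$

Non-degeneracy gives $a_l\ne0$. We claim that, for $1\le l\le p-1$ and every site $P$,

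$$
\hat\phi_P^{(l)}\rightsquigarrow a_lg_P^{(l)},
\tag{6}
$$

and that, if in addition $r_{P,l}\to0$,

$$
X_P^{(l)}\rightsquigarrow1,\qquad\hat Y_P^{(l)}\rightsquigarrow\cos\theta_l\,a_lg_P^{(l)},\qquad\hat Z_P^{(l)}\rightsquigarrow\sin\theta_l\,a_lg_P^{(l)}.
\tag{7}
$$

We use induction on $l$. For $l=1$, the bracket in (5) is exactly $\xi_R$, which gives (6). For $l\ge2$, statement (7) holds at layer $l-1\le p-2$ for all four sites, and $K^{1-l}\eta_R\rightsquigarrow0$. So (5) again gives (6).

Now suppose $r_{P,l}\to0$, and write $\phi=\phi_P^{(l)}$. Then $\phi\rightsquigarrow0$. With $\operatorname{sinc}x=(\sin x)/x$, Lemma 2 gives $\cos\phi\rightsquigarrow1$, $\sin\phi\rightsquigarrow0$ and $\operatorname{sinc}\phi\rightsquigarrow1$. Hence $X_P^{(l)}\rightsquigarrow1$. Moreover,

$$
\frac{Y_P^{(l-1)}\cos\phi+X_P^{(l-1)}\sin\phi}{r_{P,l}}
=K^{-1}\cos\phi\;\hat Y_P^{(l-1)}+X_P^{(l-1)}\operatorname{sinc}\phi\;\hat\phi_P^{(l)}\ \rightsquigarrow\ a_lg_P^{(l)} .
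$$

Also $Z_P^{(l-1)}/r_{P,l}=K^{-1}\hat Z_P^{(l-1)}\rightsquigarrow0$. Substituting into (3) proves (7).

Site $0$ enters layer $p-1$ with $(X,Y,Z)\rightsquigarrow(1,0,0)$, and $r_{0,p-1}\to\rho t$. By (3) and (6),

$$
Z_0^{(p-1)}\rightsquigarrow\sin\theta_{p-1}\sin(tG),\qquad G:=\rho\,a_{p-1}g_0^{(p-1)} .
$$

Next consider (4) for a corner $R$ in layer $p$. The $\eta$ terms vanish in the limit, because $\delta\sqrt m\to0$ and $D\sqrt{m_0}\to0$. For another corner $R'$ we have $\delta m_{R'}r_{R',p-1}\to t$, and for site $0$ we have $d_{R0}m_0\to A$. Therefore $\phi_R^{(p)}\rightsquigarrow tH_R+b\sin(tG)$, where

$$
H_R:=a_p\sum_{R'\in\{1,2,3\}\setminus\{R\}}\mu_{R'}\,g_{R'}^{(p-1)},\qquad b:=2\gamma_p\sin\theta_{p-1}\,A\mu_0 .
$$

The corner enters layer $p$ with $(X,Y,Z)\rightsquigarrow(1,0,0)$, so

$$
Z_R^{(p)}\rightsquigarrow F_R:=\sin\theta_p\,\sin\big(tH_R+b\sin(tG)\big).
\tag{8}
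$$

**Step 4: individual correlations.** Suppose the current city $u$ is at a site $P$ with $\mu_P<1$, and $v$ is available at a corner $R\ne P$. The visited cities at $P$ are interchangeable in the circuit, and so are the available cities at $R$. By (8),

$$
\sqrt{m_P}\,C(u,v)=\frac{\langle\eta_PZ_R^{(p)}\rangle}{1-\mu_P^{(n)}}=\frac{\langle\eta_PF_R(\xi)\rangle}{1-\mu_P^{(n)}}+o(1)=\langle\xi_PF_R(\xi)\rangle+o(1).
$$

The last equality holds because $\langle Z_kF_R(\xi)\rangle$ is the same for all cities $k$ at $P$.

By the central limit theorem and the moment bounds, we may take $\xi$ to be standard Gaussian in the limit. We use the Bessel expansion $\sin(x+b\sin y)=\sum_{k\in\mathbb Z}J_k(b)\sin(x+ky)$. We also use $\mathbb E[\xi_P\sin L]=\operatorname{Cov}(\xi_P,L)e^{-\operatorname{Var}(L)/2}$, valid for every linear form $L$ in $\xi$. This gives

$$
\sqrt{m_P}\,C(u,v)\to\Lambda_{PR}(\mu):=t\sin\theta_p\sum_{k\in\mathbb Z}J_k(b)\operatorname{Cov}(\xi_P,H_R+kG)\,e^{-t^2\operatorname{Var}(H_R+kG)/2}.
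\tag{9}
$$

The function $\Lambda_{PR}(\mu)=\mathbb E[\xi_PF_R]$ is continuous in $\mu$.

**Step 5: choice of constants.** We make every $\Lambda_{PR}$ positive at $\mu_0=\dots=\mu_3=1$, where $g^{(p-1)}=M^{p-1}\xi$.

First choose $A$. Since $J_0$ is even and $J_0(1)>0>J_0(3)$, we can take $|b|\in\{1,3\}$ so that

$$
a_p\sin\theta_p\,J_0(b)>0 .
$$

Next choose $\rho$. As $\rho\to\infty$, the matrix $M/(A\rho)$ tends to the adjacency matrix of a star with center $0$. Row $0$ of every power of that matrix is non-zero. Hence the standard deviation $\sigma$ of $G$ is $\Theta(\rho^p)$, while that of $H_R$ is $O(\rho^{p-1})$. Fix $\rho$ so that the latter is at most $\sigma/3$ for all $R$.

Finally choose $t$, on which $G$, $H_R$ and $b$ do not depend. The off-diagonal entries of $M^{p-1}$ are positive, and at least one of the two corners occurring in $H_R$ differs from $P$. Thus $\operatorname{Cov}(\xi_P,H_R)$ is a positive multiple of $a_p$. The $k=0$ term of (9) is therefore at least $c\,t\,e^{-t^2\sigma^2/18}$, with $c>0$ independent of $t$.

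For $k\ne0$, the standard deviation of $H_R+kG$ lies between $2\sigma/3$ and $(|k|+1)\sigma$. Since $\sum_k(|k|+1)|J_k(b)|<\infty$, these terms contribute $O(t\,e^{-2t^2\sigma^2/9})$ in total. Fix $t$ so large that the $k=0$ term dominates.

By continuity, there is $\tau\in(0,1/4)$ such that all $\Lambda_{PR}$ are positive on $[1-2\tau,1]^4$.

**Step 6: length of the tour.** Call a state *critical* if the visited fraction is at most $2\tau$ at every site, and at least $\tau$ at the site $P$ of the current city. For large $n$, every critical state has $C(u,v)>0$ for all available $v$ at corners other than $P$. Otherwise, a subsequence of counterexamples with fixed sites and convergent fractions would contradict (9).

Available cities at $P$ have Q-value zero. The agent therefore leaves its site in every critical state.

Consider an episode from any start city, and let $P$ be the first site whose visited fraction exceeds $2\tau$. When the agent is at the $j$-th city that it visits at $P$, with $\tau m_P\le j\le2\tau m_P$, the state is critical. So the tour leaves $P$ at least $\tau m_P-1$ times.

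If $P$ is a corner, these edges have total length at least $(\tau m_P-1)\delta=(1-o(1))\tau K$. If $P=0$, they have total length at least $(1-o(1))\tau m_0D=(1-o(1))\tau A$. In both cases the tour has length $\Omega(1)$.

For fixed $n$ there are finitely many critical states. In each, the best candidate at another site strictly beats all candidates at the current site. Q-values and distances are continuous in the positions of the cities, so the conclusions persist in an open neighborhood of the instance. ∎

### 2. Proof of the normalized lower bound

In this section $\delta=K/n$, and the hypotheses of Theorem 2 are in force. For $h\in\mathbb R$ and $\kappa\in[0,K]$, define the classical top $\mathbf m_l=(x_l,y_l,z_l)$ as follows. It starts at $\mathbf m_0=(1,0,0)$ and evolves by (3), with numbers in place of operators and with the angles

$$
\phi_l=2\gamma_l(h+\kappa z_{l-1}).
$$

**Lemma 3 (Correlations are responses of the top).** Consider a state of $I(n,K)$ with $s\in S$ and $u\ne s$, and put $\kappa=\delta|\mathcal V_a|$. Every available $v$ has $C(u,v)=O(\delta K^{p-1})$. If $v$ is outside the group of $u$, then

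$$
C(u,v)=\delta\big(\partial_hz_p(1,\kappa)+o(K^{p-1})\big).
$$

Both estimates are uniform over states and over $v$.

*Proof.* The operators $Z_s$ and $Z_u$ commute with the circuit, so they can be replaced by independent uniform signs. By symmetry under flipping all qubits, we may take $Z_s=1$.

Replace $Z_u$ by the real number $(h-1)/\delta$, and let $f(h)=\langle Z_v^{(p)}\rangle$ in the resulting circuit on $n-2$ qubits. Then

$$
C(u,v)=\tfrac12\big(f(1+\delta)-f(1-\delta)\big).
\tag{10}
$$

For each available $w$, the equations (3) hold with

$$
\phi_w^{(l)}=2\gamma_l\Big(1+(h-1)\frac{\varepsilon_{uw}}\delta+\sum_{k\in S\setminus\{s,u\}}\varepsilon_{wk}Z_k+\sum_{k\in\mathcal V_a\setminus\{w\}}\varepsilon_{wk}Z_k^{(l-1)}\Big).
$$

*Derivatives.* For a smooth self-adjoint $B(h)$, Duhamel's formula gives $\|(e^{iB})'\|\le\|B'\|$ and $\|(e^{iB})''\|\le\|B''\|+\|B'\|^2$.

Let $D_l$ and $E_l$ be the largest operator norms of the first and second $h$-derivatives of $X_w^{(l)},Y_w^{(l)},Z_w^{(l)}$, over available $w$. All distances not involving $s$ are at most $\delta$, and $n\delta=K$. Hence (3) gives

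$$
D_l=O(1+KD_{l-1}),\qquad E_l=O\big(KE_{l-1}+(1+KD_{l-1})^2\big),
$$

with $D_0=E_0=0$. Uniformly in $h$, it follows that

$$
f'=O(K^{p-1}),\qquad f''=O(K^{2p-2}).
\tag{11}
$$

The same recursions bound the $h$-derivatives of $z_p$. Equations (10) and (11) prove the first claim.

*Comparison with the top.* Let $\mathcal V'$ be the set of available cities outside the group of $u$. For $w\in\mathcal V'$, let $\tilde X_w^{(l)},\tilde Y_w^{(l)},\tilde Z_w^{(l)}$ solve (3) with the scalar angles $\phi_l$, starting from $X_w,Y_w,Z_w$. These are norm-one operators on qubit $w$, with expectations $x_l,y_l,z_l$.

Let $e_l$ be the largest value of $\|(O_w^{(l)}-\tilde O_w^{(l)})\psi\|$ over $O\in\{X,Y,Z\}$ and $w\in\mathcal V'$. For $w\in\mathcal V'$,

$$
\frac{\phi_w^{(l)}-\phi_l}{2\gamma_l}
=\delta\sum_{k\in\mathcal V'}\big(Z_k^{(l-1)}-\tilde Z_k^{(l-1)}\big)
+\delta\sum_{k\in\mathcal V'}\big(\tilde Z_k^{(l-1)}-z_{l-1}\big)
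+\sum_{k\in S\setminus\{s,u\}}\varepsilon_{wk}Z_k+B_w .
$$

The remainder $B_w$ comes from the groups of $u$ and $w$, and has operator norm $O(\delta\sqrt n)$. Applied to $\psi$, the first sum has norm at most $Ke_{l-1}$. The second and third sums consist of centered operators on distinct qubits, so each has norm at most $\delta\sqrt n$ on $\psi$.

Because $\phi_l$ is a scalar, the spectral theorem gives

$$
\|(\cos\phi_w^{(l)}-\cos\phi_l)\psi\|\le\|(\phi_w^{(l)}-\phi_l)\psi\|,
$$

and likewise for the sine. In (3), write

$$
X\cos\phi_w^{(l)}-\tilde X\cos\phi_l=X(\cos\phi_w^{(l)}-\cos\phi_l)+\cos\phi_l\,(X-\tilde X),
$$

and treat the other products in the same way. We obtain $e_l=O(Ke_{l-1}+\delta\sqrt n)$ with $e_0=0$. Thus, for $v\in\mathcal V'$,

$$
\sup_h|f(h)-z_p(h,\kappa)|=O(K^p/\sqrt n)=o(1).
$$

Landau's inequality states that $\|F'\|_\infty^2\le4\|F\|_\infty\|F''\|_\infty$ for twice differentiable $F$ on $\mathbb R$. Applied to $F=f-z_p$ together with (11), it gives $f'-\partial_hz_p=o(K^{p-1})$.

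Finally, (10) and (11) give $C(u,v)=\delta f'(1)+O(\delta^2K^{2p-2})$, and $\delta K^{p-1}=o(1)$. ∎

**Lemma 4 (The response is often positive).** For large $K$, the interval $[K/2,K]$ contains disjoint intervals on which $\partial_hz_p(1,\kappa)$ is positive and of size $\Omega(K^{p-1})$. Each has length $\Omega(K^{2-p})$, and their total length is $\Omega(K)$.

*Proof.* At $h=1$, the numbers $x_1=\cos2\gamma_1$ and $z_1=\sin\theta_1\sin2\gamma_1$ are non-zero and independent of $\kappa$. For $\partial\in\{\partial_h,\partial_\kappa\}$, equation (3) gives

$$
\partial z_l=\sin\theta_l\,x_l\,\partial\phi_l+O(|\partial\mathbf m_{l-1}|).
$$

The angles satisfy

$$
\partial_h\phi_l=2\gamma_l(1+\kappa\,\partial_hz_{l-1}),\qquad\partial_\kappa\phi_l=2\gamma_l(z_{l-1}+\kappa\,\partial_\kappa z_{l-1}).
$$

Since $\partial_\kappa\mathbf m_1=0$, induction gives $|\partial_h\mathbf m_l|=O(K^{l-1})$ and $|\partial_\kappa\mathbf m_l|=O(K^{l-2})$. Substituting these bounds back, we obtain

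$$
\partial_hz_p=\kappa^{p-1}\prod_{j=1}^p(2\gamma_j\sin\theta_j\,x_j)+O(K^{p-2}),
\tag{12}
$$

and, for $l\ge2$,

$$
\partial_\kappa\phi_l=2\gamma_lz_1\kappa^{l-2}\prod_{j=2}^{l-1}(2\gamma_j\sin\theta_j\,x_j)+O(K^{l-3}).
\tag{13}
$$

Prescribe signs for $x_2,\dots,x_p$ that make the product in (12) positive. For $l=1,\dots,p$, we construct a family of disjoint intervals with the following properties:

- each interval has length $\Omega(K^{2-l})$;
- the total length is $\Omega(K)$;
- on each interval, for $2\le j\le l$, the number $x_j$ has its prescribed sign and $|x_j|\ge2^{1-j}|x_1|$.

For $l=1$, take $[K/2,K]$. For $l\ge2$, let $I$ be an interval of the previous family. On $I$, the number $\omega=x_{l-1}+iy_{l-1}$ is bounded away from zero. It therefore has a smooth argument, whose $\kappa$-derivative is $O(K^{l-3})$. By (3),

$$
x_l=|\omega|\cos\alpha,\qquad\alpha=\arg\omega+\phi_l .
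$$

By (13), the function $\alpha$ is monotone on $I$ with speed $\Theta(K^{l-2})$. Since $K^{l-2}|I|=\Omega(K)$, it completes $\Omega(K^{l-2}|I|)$ full turns.

Each turn contains an interval of length $\Omega(K^{2-l})$ on which $\cos\alpha$ has the prescribed sign and absolute value at least $1/2$. On such an interval, $|x_l|\ge|x_{l-1}|/2$. These intervals have total length $\Omega(|I|)$, which completes the induction. The family for $l=p$, together with (12), proves the lemma. ∎

*Proof of Theorem 2.* Visiting the groups one after another costs at most $2+1+\lceil\sqrt n\rceil K/n$, which is at most $4$ for large $n$.

After the first step of the EQC, $\kappa=\delta|\mathcal V_a|$ runs through the values $\delta(n-2),\delta(n-3),\dots$, whichever cities are selected. The intervals of Lemma 4 are much longer than $\delta$, because $K^{p-1}=o(n)$. Hence $\kappa$ lies in one of them during $\Omega(K/\delta)$ steps.

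In each such step at least $n/2$ cities are available, so some available city lies outside the group of $u$. By Lemmas 3 and 4, its Q-value is positive and of size $\Omega(\delta^2K^{p-1})$. A city in the group of $u$ is at distance $\delta/K$, so by Lemma 3 its Q-value is $O(\delta^2K^{p-2})$.

For large $n$, the agent therefore changes groups in each of these steps and pays $\delta$ each time. The tour has length $\Omega(K)$. ∎
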